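\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[Small ball estimates for the spectrum]{Small ball estimates for the spectrum of random matrices with continuous diagonal entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 15B52, 31A15}


\begin{abstract}
Let $T$ be an $n\times n$ random matrix whose diagonal is real and has, conditionally on the other entries, a joint density bounded by $b^n$. Let $\rho_k$ be the geometric mean of the $k$ largest moduli of the eigenvalues. We prove that for every matrix $A$, every $1\le k\le n-1$ and every $t>0$,
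$$
\p\Big[\rho_k(A+T)\le t\Big]\le\Big(4\pi\,\frac{n-1}{n-k}\,bt\Big)^n,
$$
and that for no $n$ and $k$ can $4\pi$ be replaced by a number smaller than $1$. For $k=n\ge2$, the case of the determinant, no bound of order $t^n$ holds. The proof rests on a sharp lower bound for the logarithmic energy of the mean eigenvalue distribution. When the diagonal has a bounded density on $\CC^n$ instead, we find the best constant for each $k\le n-1$, and diagonal matrices are extremal. An example shows that they are not extremal for the spectral radius in the real case.
\end{abstract}

\maketitle

\section{Introduction}

How likely is it that a random change of the diagonal of a matrix makes its eigenvalues small? To make the question precise, order the eigenvalues of an $n\times n$ complex matrix $M$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and put
$$
\rho_k(M)=|\lambda_1\cdots\lambda_k|^{1/k}.
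$$
These numbers decrease from the spectral radius $\rho_1(M)$ to $\rho_n(M)=|\det M|^{1/n}$.

\smallskip

Friedland and Giladi \cite{FG} considered random matrices $T$ in which every diagonal entry is real, has a density bounded by $b$, and is independent of the rest of the matrix. They proved that for any deterministic $A$,
\begin{align}\label{FG bound}
\p\Big[\rho_n(A+T)\le t\Big]\le 2bnt.
\end{align}
They deduced the same bound for $\|T\|$, and improved the latter to $(2bt)^n$ for symmetric $T$. They also improved \eqref{FG bound} for $n=2$, and left open the correct order in higher dimensions.

\smallskip

For the norm, the bound $(2bt)^n$ needs no symmetry, since $\|M\|\ge\max_i|M_{i,i}|$. Eigenvalues do not dominate the diagonal in this way: a nilpotent matrix can have arbitrarily large diagonal entries. One can still bound every $\rho_k$ from below by $\rho_n$, but this route has a limit. If $T$ is diagonal, with independent entries uniform on $[-\frac1{2b},\frac1{2b}]$, then
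\begin{align}\label{det example}
\p\Big[\rho_n(T)\le t\Big]=\e\sum_{j=0}^{n-1}\frac{\log^j(1/\e)}{j!},\qquad \e=(2bt)^n\le1.
\end{align}
Upper bounds with this profile are known for multi-affine polynomials; see Abakumov, Friedland and Yomdin \cite{AFY} and the work of Kosov discussed there. By \eqref{det example}, no general estimate for the determinant can avoid the factor $\log^{n-1}(1/\e)$.

\smallskip

Estimates without logarithms are known in other settings. For Hermitian matrices with an independent random diagonal, the probability of finding several eigenvalues in an interval is controlled by Minami's estimate and its extensions \cite{CGK,GV,M}. For non-Hermitian matrices in which all the entries are random, Wegner-type estimates can be found in \cite{EJ}. Neither setting covers a diagonal perturbation of an arbitrary matrix.

\smallskip

We show that the logarithms disappear as soon as the smallest eigenvalue is left out of the determinant, and we determine the dependence on $n$ and $k$. Independence is not needed. Our only assumption on $T$ is the following.

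\smallskip

\begin{itemize}
\item[(H)] Conditionally on the off-diagonal entries, the vector $(T_{1,1},\dots,T_{n,n})$ has a density on $\R^n$ which is bounded by $b^n$.
\end{itemize}

\smallskip

The matrices of \cite{FG} satisfy (H). The off-diagonal entries of $T$ and the entries of $A$ may be complex. For $1\le k\le n-1$, let
$$
C_{n,k}=\binom{n-1}{k-1}\Big(\frac{k}{n-k}\Big)^{k-1}.
$$

\begin{thm}\label{main thm}
Let $1\le k\le n-1$. If $T$ satisfies {\rm(H)}, then for every $n\times n$ matrix $A$ and every $t>0$,
\begin{align}\label{upper}
\p\Big[\rho_k(A+T)\le t\Big]\le\Big(2\pi\,\frac{n+k-2}{n-k}\,bt\Big)^n\le\Big(4\pi\,\frac{n-1}{n-k}\,bt\Big)^n.
\end{align}
Conversely, if $T$ is diagonal with independent entries uniform on $[-\frac1{2b},\frac1{2b}]$, then
\begin{align}\label{lower}
\lim_{t\to0}\frac{\p[\rho_k(T)\le t]}{(bt)^n}=2^nC_{n,k}\ge\Big(\frac{n-1}{n-k}\Big)^n.
\end{align}
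\end{thm}

For the spectral radius, the bound $2bnt$ thus becomes $(2\pi bt)^n$. For $k=n-1$ it becomes $(4\pi bnt)^n$, and the factor $n$ is necessary. The restriction $k\le n-1$ is needed because of \eqref{det example}. In fact, (H) alone gives no small ball estimate for the determinant when $n\ge2$. The set $\{x\in\R^n:|x_1\cdots x_n|\le t^n\}$ has infinite volume, so it carries a density bounded by $b^n$.

\smallskip

In the estimate for the spectral radius, the disc can be replaced by any compact set. For a compactly supported probability measure $\mu$ on $\CC$, define its logarithmic energy by
$$
I(\mu)=\iint\log|z-w|\,d\mu(z)\,d\mu(w)\in[-\infty,\infty).
$$
The logarithmic capacity $\capa(E)$ of a compact set $E$ is the supremum of $e^{I(\mu)}$ over the probability measures on $E$.

\begin{thm}\label{cap thm}
If $T$ satisfies {\rm(H)}, then for every $n\times n$ matrix $A$ and every nonempty compact set $E\subset\CC$,
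$$
\p\Big[\spec(A+T)\subset E\Big]\le\big(2\pi b\capa(E)\big)^n.
$$
\end{thm}

The constant cannot be smaller than $4$, as one sees from $A=0$, the matrix in \eqref{lower}, and $E=[-t,t]$, which has capacity $t/2$. Theorem \ref{cap thm} is a matrix version of P\'olya's inequality, by which a compact subset of $\R$ has length at most four times its capacity \cite[Section 5.3]{R}. Versions of P\'olya's inequality in several variables, relative to a ball containing the set, appear in \cite{BJZ}. Here no such ball can be chosen independently of $A$.

\smallskip

Both theorems come from a lower bound for the energy of the spectrum. Let $D_x$ be the diagonal matrix with diagonal $x$. The \emph{mean eigenvalue distribution} of a random matrix is the measure $\E\frac1n\sum_i\delta_{\lambda_i}$.

\begin{thm}\label{energy thm}
Let $X$ be a bounded random vector in $\CC^n$, and let $\nu_j$ be the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. For every $n\times n$ matrix $A$, the mean eigenvalue distribution $\mu$ of $A+D_X$ satisfies
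$$
I(\mu)\ge\frac1n\sum_{j=1}^n\E\, I(\nu_j).
$$
In particular, if the $X_j$ are independent with a common compactly supported law $\nu$, then $I(\mu)\ge I(\nu)$, with equality for $A=0$.
\end{thm}

The proofs of these three theorems apply without change to the roots of the permanental polynomial $\operatorname{per}(zI-M)$, with principal minors replaced by principal permanents.

\smallskip

When the diagonal is complex, a different argument gives the best constants.

\begin{thm}\label{complex thm}
Assume {\rm(H)} with $\CC^n$ in place of $\R^n$. Then for every $n\times n$ matrix $A$, every $1\le k\le n-1$, every $t>0$ and every nonempty compact set $E\subset\CC$,
$$
\p\Big[\rho_k(A+T)\le t\Big]\le C_{n,k}\,(\pi bt^2)^n,\qquad
\p\Big[\spec(A+T)\subset E\Big]\le\big(\pi b\capa(E)^2\big)^n.
$$
Neither bound remains true if it is multiplied by a constant smaller than $1$.
\end{thm}

The constants in Theorem \ref{complex thm} are those of diagonal matrices. This suggests that the right bound for the spectral radius in the real case is $(2bt)^n$, as it is for symmetric matrices. Section \ref{section twobytwo} shows that this is false. The smallest absolute constant $C$ for which (H) implies $\p[\rho_1(A+T)\le t]\le(Cbt)^n$ lies between $2.48$ and $2\pi$. Its exact value remains open.

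\section{Proof of Theorem \ref{energy thm}}

We compute a large random Vandermonde determinant in two ways. In the monomial basis it factors, and gives the energies of the $\nu_j$. In a basis built from the eigenvalues it can be bounded in terms of $\mu$. The idea that such determinants do not see lower order terms comes from the theory of the transfinite diameter; see DeMarco and Rumely \cite{DR}. Our factorization of monomials is a variant of the descent basis of Garsia and Stanton \cite{GS}.

\smallskip

We start with some notation. Write $\lambda(x)=(\lambda_1(x),\dots,\lambda_n(x))$ for the eigenvalues of $A+D_x$. Let $N\ge2$ and $\cA=\{0,\dots,N-1\}^n$. For $\alpha\in\cA$, let $\gamma_i=\gamma_i(\alpha)$ be the number of integers in $[0,\alpha_i)$ which occur among $\alpha_1,\dots,\alpha_n$, and let $\beta_i=\beta_i(\alpha)$ be the number of those which do not. Then $\alpha=\gamma+\beta$ and $\gamma_i\le n-1$. Moreover, $\gamma_i$ is a strictly increasing function of $\alpha_i$, and $\beta_i$ is a nondecreasing one.

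\begin{lem}\label{basis lem}
Let $p_0,\dots,p_{N-1}$ be monic polynomials in one variable, with $\deg p_l=l$. For $\alpha\in\cA$ define
$$
Q_\alpha(x)=x^{\gamma}\sum_{\beta'}\prod_{i=1}^np_{\beta'_i}(\lambda_i(x)),
$$
where $\beta'$ runs over the distinct permutations of $\beta$. Then each $Q_\alpha$ is a linear combination of the monomials $x^{\alpha'}$, $\alpha'\in\cA$, and the matrix of coefficients has determinant $1$.
\end{lem}

\begin{proof}
Let $m=\max_i\beta_i$ and $|\beta|=\sum_i\beta_i$. The polynomial $F(z)=\sum_{\beta'}\prod_ip_{\beta'_i}(z_i)$ is symmetric and has degree at most $m$ in each variable. Its homogeneous part of top degree is $\sum_{\beta'}z^{\beta'}$. By the fundamental theorem on symmetric polynomials, $F$ is a linear combination of products $e_1^{u_1}\cdots e_n^{u_n}$ of elementary symmetric polynomials, with $\sum_ju_j\le m$ and $\sum_jju_j\le|\beta|$.

Now $e_j(\lambda(x))$ is the sum of the principal $j\times j$ minors of $A+D_x$. It is affine in each $x_i$, and it differs from $e_j(x)$ by terms of total degree less than $j$. Hence $F(\lambda(x))$ has degree at most $m$ in each $x_i$, and
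$$
Q_\alpha(x)=\sum_{\beta'}x^{\gamma+\beta'}+\big(\text{terms of total degree less than }|\alpha|\big).
$$
The vectors $\gamma$ and $\beta$ attain their maxima at a common index. Thus the degree of $Q_\alpha$ in each variable is at most $\max_i\alpha_i\le N-1$.

Suppose that $\beta'$ maximizes $\langle\gamma,\beta'\rangle$ among the permutations of $\beta$. Then $\beta'_i\le\beta'_j$ whenever $\gamma_i<\gamma_j$, so on each level set of $\gamma$ the vectors $\beta'$ and $\beta$ take the same values with the same multiplicities. Since $\beta$ is constant on these sets, $\beta'=\beta$. Therefore $\|\gamma+\beta'\|_2<\|\alpha\|_2$ for $\beta'\ne\beta$. If $\cA$ is ordered first by $|\alpha|$ and then by $\|\alpha\|_2$, the matrix of coefficients is triangular with ones on the diagonal.
\end{proof}

Let $U_\sigma(z)=\int\log|z-w|\,d\sigma(w)$. We use the classical inequality
\begin{align}\label{neg def}
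I(\tau)\le2\int U_\sigma\,d\tau-I(\sigma),
\end{align}
valid for compactly supported probability measures $\sigma,\tau$ with $U_\sigma$ finite and continuous \cite[Lemma I.1.8]{ST}. The next lemma is the standard construction of weighted Leja points.

\begin{lem}\label{leja lem}
Let $R\ge1$, and let $\sigma$ be a compactly supported probability measure such that $U_\sigma$ is Lipschitz. There are monic polynomials $p_0,\dots,p_{N-1}$, $\deg p_l=l$, such that the numbers $\kappa_l=\max_{|z|\le R}|p_l(z)|e^{-NU_\sigma(z)}$ satisfy
$$
|\log\kappa_l|\le CN,\qquad\sum_{l=0}^{N-1}\log\kappa_l\le-\frac{N^2}2I(\sigma)+CN\log N,
$$
where $C$ depends only on $\sigma$ and $R$.
\end{lem}

\begin{proof}
Let $p_0=1$. Given $p_l$, let $a_l$ be a point where the maximum defining $\kappa_l$ is attained, and put $p_{l+1}(z)=(z-a_l)p_l(z)$. The first estimate follows from $1\le\max_{|z|\le R}|p_l(z)|\le(2R)^N$. Also,
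$$
\sum_l\log\kappa_l=\sum_{l<l'}\log|a_l-a_{l'}|-N\sum_lU_\sigma(a_l).
$$
Let $\tau$ be the average of the uniform measures on the circles of radius $1/N$ centered at the $a_l$, and let $L$ be the Lipschitz constant of $U_\sigma$. By subharmonicity of the logarithm and \eqref{neg def},
$$
2\sum_{l<l'}\log|a_l-a_{l'}|-N\log N\le N^2I(\tau)\le2N\sum_lU_\sigma(a_l)+2LN-N^2I(\sigma).
$$
This gives the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{energy thm}]
The energies $I(\nu_j)$ are bounded above, so we may assume that each $\E I(\nu_j)$ is finite. Choose $R\ge1$ such that almost surely $|X_i|\le R$ and $|\lambda_i(X)|\le R$ for all $i$.

\smallskip

We sample $X$ along a tree. Let $[N]=\{1,\dots,N\}$. Suppose that random variables $\xi_v$ have been defined for all nonempty words $v$ over $[N]$ of length less than $j$. For each $v\in[N]^{j-1}$, sample $\xi_{v1},\dots,\xi_{vN}$ independently from the conditional law of $X_j$ given
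$$
(X_1,\dots,X_{j-1})=(\xi_{v_1},\xi_{v_1v_2},\dots,\xi_v).
$$
For each $\omega\in[N]^n$, the vector $X^\omega=(\xi_{\omega_1},\xi_{\omega_1\omega_2},\dots,\xi_\omega)$ has the law of $X$. Let
$$
\Delta=\Big|\det\big[(X^\omega)^\alpha\big]_{\omega\in[N]^n,\,\alpha\in\cA}\Big|.
$$
The matrix here is a product $\operatorname{diag}(B_1,\dots,B_N)\,(V\otimes\mathrm{Id})$. In this product $V$ is the Vandermonde matrix of $\xi_1,\dots,\xi_N$, and $B_l$ is the analogous matrix in the last $n-1$ variables, formed from the words beginning with $l$. By induction on $n$,
$$
\Delta=\prod_{j=1}^n\ \prod_{v\in[N]^{j-1}}\ \prod_{l<l'}|\xi_{vl}-\xi_{vl'}|^{N^{n-j}}.
$$
Consequently,
\begin{align}\label{first way}
\E\log\Delta=\frac{N^n(N-1)}2\sum_{j=1}^n\E I(\nu_j).
\end{align}

\smallskip

Next, fix $\delta>0$ and let $\sigma$ be the convolution of $\mu$ with the uniform measure on the circle $|z|=\delta$. Its potential
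$$
U_\sigma(z)=\int\log\max\{|z-w|,\delta\}\,d\mu(w)
$$
is Lipschitz. Take the polynomials of Lemma \ref{leja lem}. By Lemma \ref{basis lem} we have $\Delta=|\det[Q_\alpha(X^\omega)]|$, and almost surely
$$
|Q_\alpha(X^\omega)|\le n!\,R^{n^2}\exp\Big(N\sum_iU_\sigma(\lambda_i(X^\omega))\Big)\prod_i\kappa_{\beta_i(\alpha)}.
$$
The right side is a function of $\omega$ times a function of $\alpha$. Expanding the determinant into $(N^n)!$ terms, we get
\begin{align}\label{second way}
\E\log\Delta\le nN^{n+1}\int U_\sigma\,d\mu+\sum_{\alpha\in\cA}\sum_{i=1}^n\log\kappa_{\beta_i(\alpha)}+O(N^n\log N).
\end{align}
Here and below the implied constants do not depend on $N$.

\smallskip

All but $O(N^{n-1})$ elements of $\cA$ satisfy $|\alpha_i-\alpha_j|\ge2$ for all $i\ne j$. For these elements, the coordinates of $\beta$ are distinct and ordered like those of $\alpha$. Thus $\beta$ determines $\gamma$, and hence $\alpha$. So the map $\beta:\cA\to\cA$ is injective outside a set of size $O(N^{n-1})$. By the two estimates of Lemma \ref{leja lem}, the double sum in \eqref{second way} equals
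$$
nN^{n-1}\sum_l\log\kappa_l+O(N^n)\le-\frac n2N^{n+1}I(\sigma)+O(N^n\log N).
$$
Comparing with \eqref{first way} and letting $N\to\infty$ gives
$$
\frac1n\sum_{j=1}^n\E I(\nu_j)\le2\int U_\sigma\,d\mu-I(\sigma).
$$
Since $U_\sigma$ is subharmonic, $I(\sigma)=\int U_\sigma\,d\sigma\ge\int U_\sigma\,d\mu$. The right side is therefore at most $\iint\log\max\{|z-w|,\delta\}\,d\mu(z)\,d\mu(w)$, which decreases to $I(\mu)$ as $\delta\to0$.
\end{proof}

\section{Proofs of Theorems \ref{main thm} and \ref{cap thm}}

Let $\mathcal B$ be a Borel set of matrices. Conditioning on the off-diagonal entries and using (H), we have
\begin{align}\label{to volume}
\p\Big[A+T\in\mathcal B\Big]\le b^n\sup_B\,\vol\{x\in\R^n:B+D_x\in\mathcal B\},
\end{align}
where $B$ runs over all $n\times n$ matrices. We estimate these volumes by means of entropy.

\smallskip

For a probability density $f$, write $h(f)=-\int f\log f$. If $f$ is a density on $\R$, write $I(f)$ for the energy of $f\,dx$. The logarithmic Hardy--Littlewood--Sobolev inequality of Carlen and Loss \cite{CL} and Beckner \cite{Be}, in dimension one, shows that every bounded density $f$ on $\R$ with bounded support satisfies
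\begin{align}\label{HLS}
h(f)\le I(f)+\log(2\pi).
\end{align}
We need a weighted form of it.

\begin{lem}\label{HLS lem}
For such a density $f$, every $w\in\CC$ and every $\theta\in(0,1]$,
$$
h(f)\le(1-\theta)\int\log|x-w|\,f(x)\,dx+\theta I(f)+\log\frac{2\pi}\theta.
$$
\end{lem}

\begin{proof}
Since $|x-w|\ge|x-\operatorname{Re}w|$, we may translate and assume $w=0$. Replace $f$ by its symmetric decreasing rearrangement. This preserves $h(f)$. It does not increase the right side, by the rearrangement inequalities \cite[Theorems 3.4 and 3.7]{LL} applied to the kernel $\log^+(L/|x|)$ with $L$ large. Thus we may assume that $f$ is even.

Let $\xi,\xi'$ be independent with density $f$, and let $g$ be the density of $\operatorname{sign}(\xi)|\xi|^\theta$. Then $g$ is even and bounded, and has bounded support. A change of variables gives
$$
h(g)=h(f)+\log\theta-(1-\theta)\,\E\log|\xi|.
$$
By evenness and the inequality $|u^\theta-v^\theta|\le|u-v|^\theta$ for $u,v\ge0$,
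$$
I(g)=\frac12\E\log\big||\xi|^{2\theta}-|\xi'|^{2\theta}\big|\le\frac\theta2\E\log\big|\xi^2-\xi'^2\big|=\theta I(f).
$$
It remains to apply \eqref{HLS} to $g$.
\end{proof}

We now combine Theorem \ref{energy thm} with the expansion of successive leading minors used in \cite{FG}.

\begin{prp}\label{volume prp}
Let $K\subset\R^n$ be a bounded Borel set of positive volume, and let $X$ be uniform on $K$. Let $B$ be an $n\times n$ matrix, and let $\mu$ be the mean eigenvalue distribution of $B+D_X$. Then for every $\theta\in(0,1]$,
$$
\frac1n\log\vol(K)\le(1-\theta)\int\log|z|\,d\mu(z)+\theta I(\mu)+\log\frac{2\pi}\theta.
$$
\end{prp}

\begin{proof}
Each vector $(X_1,\dots,X_j)$ has a bounded density with bounded support, and so has finite entropy. The conditional density $f_j$ of $X_j$ given $X_1,\dots,X_{j-1}$ is almost surely bounded, with bounded support. By the chain rule,
$$
\log\vol(K)=\sum_{j=1}^n\E h(f_j).
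$$

Let $d_j$ be the leading $j\times j$ minor of $B+D_X$, and let $d_0=1$. Each $d_j$ is a nonzero polynomial in $X$, so $\log|d_j|$ is integrable. Almost surely $d_j/d_{j-1}=X_j-w_j$, where $w_j$ depends only on $X_1,\dots,X_{j-1}$. Lemma \ref{HLS lem}, applied to $f_j$ and $w_j$, gives
$$
\E h(f_j)\le(1-\theta)\,\E\log\Big|\frac{d_j}{d_{j-1}}\Big|+\theta\,\E I(f_j)+\log\frac{2\pi}\theta.
$$
Sum over $j$. The logarithms telescope to $\E\log|d_n|=n\int\log|z|\,d\mu$, and $\sum_j\E I(f_j)\le nI(\mu)$ by Theorem \ref{energy thm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cap thm}]
Let $K$ be a bounded Borel subset of $\{x\in\R^n:\spec(B+D_x)\subset E\}$ of positive volume. The corresponding measure $\mu$ is supported on $E$, so $I(\mu)\le\log\capa(E)$. Proposition \ref{volume prp} with $\theta=1$ gives $\vol(K)\le(2\pi\capa(E))^n$. Take the supremum over $K$ and use \eqref{to volume}.
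\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}]
Put $\theta=(n-k)/(n+k-2)\in(0,1]$. By \eqref{to volume} and scaling, \eqref{upper} follows if every bounded Borel set $K\subset\{x\in\R^n:\rho_k(B+D_x)\le1\}$ has volume at most $(2\pi/\theta)^n$. Assume $\vol(K)>0$, take $X$ and $\mu$ as in Proposition \ref{volume prp}, and let
$$
S_+=\sum_{i=1}^n\log^+|\lambda_i|,\qquad S_-=\sum_{i=1}^n\log^+\frac1{|\lambda_i|},
$$
where the $\lambda_i$ are the eigenvalues of $B+D_X$. Both sums are integrable. We claim that
\begin{align}\label{balance}
(n-1)S_+\le(k-1)S_-.
\end{align}
Let $m$ be the number of eigenvalues of modulus greater than $1$. If $m=0$, there is nothing to prove. Otherwise $1\le m\le k-1$, since $|\lambda_1\cdots\lambda_k|\le1$. The $n-m$ numbers $-\log|\lambda_i|$, $i>m$, are nonnegative and nondecreasing, and the first $k-m$ of them have sum at least $S_+$. Hence
$$
S_-\ge\frac{n-m}{k-m}S_+\ge\frac{n-1}{k-1}S_+,
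$$
which proves \eqref{balance}.

\smallskip

Inequality \eqref{neg def}, with $\sigma$ uniform on the unit circle, gives $nI(\mu)\le2\E S_+$. Therefore
$$
(1-\theta)\int\log|z|\,d\mu+\theta I(\mu)\le\frac1n\E\big[(1+\theta)S_+-(1-\theta)S_-\big]=\frac{2\,\E\big[(n-1)S_+-(k-1)S_-\big]}{n(n+k-2)}.
$$
This is at most $0$ by \eqref{balance}, and Proposition \ref{volume prp} proves \eqref{upper}.

\smallskip

We turn to \eqref{lower}. Let $W$ be the set of $s\in[0,\infty)^n$ whose $k$ largest coordinates have product at most $1$. For the diagonal matrix in the statement,
$$
\p\Big[\rho_k(T)\le t\Big]=(2bt)^n\vol\big(W\cap[0,1/(2bt)]^n\big),
$$
so the limit in \eqref{lower} is $2^n\vol(W)$. Ordering the coordinates and integrating over the $n-k$ smallest ones, we find
$$
\vol(W)=\frac{n!}{(n-k)!}\int_{s_1\ge\dots\ge s_k>0,\ s_1\cdots s_k\le1}s_k^{n-k}\,ds_1\cdots ds_k.
$$
Substitute $s_k=e^u$ and $s_j/s_{j+1}=e^{u_j}$ for $j<k$, and write $y=\sum_{j<k}ju_j$. The integrand becomes $e^{nu+y}$, and the domain becomes $u_j\ge0$, $u\le-y/k$. Integration in $u$ leaves $\frac1ne^{-(n-k)y/k}$. Thus
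\begin{align}\label{volume W}
\vol(W)=\frac{(n-1)!}{(n-k)!}\prod_{j=1}^{k-1}\frac{k}{j(n-k)}=C_{n,k}.
\end{align}

Finally, let $q=(n-1)/(n-k)$. A binomial variable with parameters $n-1$ and $\frac{k-1}{n-1}$ takes its most likely value $k-1$ with probability at least $1/n$. With the convention $0^0=1$, this says that
$$
\binom{n-1}{k-1}\ge\frac1n\cdot\frac{(n-1)^{n-1}}{(k-1)^{k-1}(n-k)^{n-k}}.
$$
Hence $C_{n,k}\ge q^{n-1}/n$. Since $nq\le n(n-1)\le2^n$, we get $2^nC_{n,k}\ge q^n$.
\end{proof}

\section{The case of complex entries}

We use the following case of a theorem of Berndtsson \cite[Theorem 1.1]{B}. Let $\varphi$ be plurisubharmonic on $\CC^d\times\CC$, and let $\mathcal K_\zeta$ be the Bergman kernel of the space of entire functions $f$ on $\CC^d$ with $\int|f|^2e^{-\varphi(\cdot,\zeta)}<\infty$. Then $\log\mathcal K_\zeta(x,x)$ is plurisubharmonic in $(x,\zeta)$, or identically $-\infty$.

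The next lemma follows from this theorem by the tensor power trick, which B{\l}ocki \cite{Bl} used for Bergman kernels in a similar way. In this section $\vol$ is Lebesgue measure on the relevant complex space.

\begin{lem}\label{section lem}
Let $H:\CC^d\times\CC\to[0,\infty)$ be continuous, with $\log H$ plurisubharmonic and $H(wx,w\zeta)=|w|H(x,\zeta)$ for all $w\in\CC$. Then for every $t>0$,
$$
\vol\{x:H(x,1)\le t\}\le\vol\{x:H(x,0)\le t\}.
$$
\end{lem}

\begin{proof}
We may take $t=1$. Replacing $H$ by $\max\{H,\e\|x\|_2\}$ and letting $\e\to0$ at the end, we may also assume $H(x,\zeta)\ge\e\|x\|_2$. Denote the two volumes by $v_1$ and $v_0$, respectively, and put
$$
\varphi=(2d+2)\log^+H,\qquad J(\zeta)=\int_{\CC^d}e^{-\varphi(x,\zeta)}\,dx.
$$
For fixed $\zeta$, the weight $e^{-\varphi}$ is comparable to $(1+\|x\|_2)^{-2d-2}$. Expanding in homogeneous polynomials shows that the square integrable entire functions are exactly the constants. Hence $\mathcal K_\zeta=1/J(\zeta)$, and $-\log J$ is subharmonic. By homogeneity, $J$ depends only on $|\zeta|$, so $J(1)\le J(0)$. Since $\vol\{x:H(x,0)\le r\}=v_0r^{2d}$,
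$$
v_1\le J(1)\le J(0)=v_0\Big(1+\int_1^\infty2d\,r^{-3}\,dr\Big)=(d+1)v_0.
$$
Apply this inequality to $\max_{j\le m}H(x^{(j)},\zeta)$, a function on $\CC^{md}\times\CC$. It gives $v_1^m\le(md+1)v_0^m$. Now take $m$-th roots and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complex thm}]
The reduction \eqref{to volume} holds with $\CC^n$ in place of $\R^n$, so we fix a matrix $B$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic \cite[Section 6.4]{R}. Since $\rho_k(M)^k$ is the spectral radius of the $k$-th exterior power of $M$, Lemma \ref{section lem} applies to $H(x,\zeta)=\rho_k(\zeta B+D_x)$. Substituting $s_i=|x_i|^2/t^2$ and using \eqref{volume W}, we obtain
$$
\vol\{x:\rho_k(B+D_x)\le t\}\le\vol\{x:\rho_k(D_x)\le t\}=C_{n,k}(\pi t^2)^n.
$$

Next, let $r>\capa(E)$. The capacity equals the Chebyshev constant \cite[Section 5.5]{R}, so there is a polynomial $p(z)=\prod_{l=1}^m(z-a_l)$, $m\ge1$, with $|p|\le r^m$ on $E$. Let
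$$
H(x,\zeta)=\rho_1\Big(\prod_{l=1}^m(\zeta B+D_x-\zeta a_l\,\mathrm{Id})\Big)^{1/m}.
$$
Then $H(x,0)=\|x\|_\infty$, and $\spec(B+D_x)\subset E$ implies $H(x,1)\le r$. By Lemma \ref{section lem}, the set of such $x$ has volume at most $(\pi r^2)^n$. Let $r$ decrease to $\capa(E)$.

For sharpness, let $A=0$ and let $T$ be diagonal, with independent entries uniform on the disc of area $1/b$ centered at $0$. The ratio of the two sides of the first bound tends to $1$ as $t\to0$. The second bound is an equality when $E$ is a small disc centered at $0$.
\end{proof}

\section{The case of $2\times2$ matrices}\label{section twobytwo}

Lemma \ref{section lem} fails for real sections. A skew-symmetric matrix can pull two real eigenvalues towards each other, and this enlarges the set of diagonals with small spectral radius.

\begin{prp}
Let $B=\frac34\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The set $K=\{x\in\R^2:\rho_1(B+D_x)\le1\}$ has area
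$$
v=2+\frac94\log3+\frac78\log7>6.17.
$$
Let $n$ be even, let $0<t\le2/(9b)$, and let $A$ be the direct sum of $n/2$ copies of $tB$. If $T$ is diagonal with independent entries uniform on $[-\frac1{2b},\frac1{2b}]$, then
$$
\p\Big[\rho_1(A+T)\le t\Big]=\big(\sqrt v\,bt\big)^n>(2.48\,bt)^n.
$$
\end{prp}

\begin{proof}
Put $s=x_1+x_2$ and $u=x_1-x_2$. The characteristic polynomial of $B+D_x$ is $z^2-sz+c$, where $4c=s^2-u^2+\frac94$. Both of its roots lie in the closed unit disc if and only if $|s|-1\le c\le1$. Thus $K$ is given by
$$
|s|\le2,\qquad s^2-\frac74\le u^2\le(2-|s|)^2+\frac94.
$$
Since $dx_1\,dx_2=\frac12\,ds\,du$, its area is
$$
2\int_0^2\sqrt{(2-s)^2+\tfrac94}\,ds-2\int_{\sqrt7/2}^2\sqrt{s^2-\tfrac74}\,ds=\Big(5+\frac94\log3\Big)-\Big(3-\frac78\log7\Big)=v.
$$
On $K$ we have $|u|\le\frac52$, and so $|x_i|\le\frac94$. Hence $tK\subset[-\frac1{2b},\frac1{2b}]^2$. The $n/2$ blocks of $A+T$ are independent, and each has spectral radius at most $t$ with probability $vb^2t^2$.
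\end{proof}

\end{document}
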